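# Redundancy of ReLU-Layers, the Largest Ball of Injectivity and Optimal Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU-layer on $\mathbb R^n$ with fewer than $2n$ neurons is never injective, but it can be injective on a ball. We determine how large this ball can be. For $n+k$ neurons with unit-norm weights and biases of size at most one, the optimal radius satisfies
$$R^2=k+1+\Theta\Big(\frac{k^2}{n-k}\Big)\qquad\text{for all }0\le k<n,$$
with absolute constants. We find $R$ exactly for $k=1$ and $k=n-1$. Unequal biases of the same average size gain at most a constant factor. We also determine the optimal order under a bound on the spectral norm of the weights, and attain it with layers whose inverse has a polynomial Lipschitz constant. The same methods give the order of the optimal clipping level of unit-norm frames of every size.

## 1. Introduction

A ReLU-layer sends $x\in\mathbb R^n$ to the $m$ numbers $\max(0,\langle x,x_i\rangle-\alpha_i)$, where the $x_i$ are the weight vectors and $\alpha$ is the bias. Invertible architectures and generative priors need such layers to be injective. A basic design question is how many neurons this takes.

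On all of $\mathbb R^n$ the answer is $2n$ (Bruna et al., 2014; Puthawala et al., 2022; Haider et al., 2024). Deciding injectivity of a given layer is coNP-complete (Froese et al., 2024), and the threshold for Gaussian weights is now known (Xie, 2026). Haider, Ehler and Balazs (2023) pointed out that normalized data lie in a ball, and that fewer neurons suffice there if the bias is negative enough. They described a trade-off between bias and radius, and estimated admissible biases from the polytope spanned by the weights. Their later paper (Haider et al., 2024) studies the maximal bias of a given frame.

These works leave open what the trade-off is for the *best* weights of a given width. Let $R(n,m)$ be the largest radius of injectivity that $m$ unit vectors with bias $-1$ can reach. A basis gives $R(n,n)=1$, and the examples of Haider et al. give $R(2,3)\ge2$ and $R(3,4)\ge\sqrt3$. To our knowledge, not even the order of $R(n,m)$ was known for $n<m<2n$. Our main theorem covers this whole range. In particular, it gives the following values.

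| Width $m$ | Optimal radius $R(n,m)$ |
|---|---|
| $n+1$ | $\sqrt{2n/(n-1)}$ |
| $n+k$, with $k=o(n)$ | $(1+o(1))\sqrt{k+1}$ |
| $2n-j$, with $1\le j\le n/2$ | $\Theta(n/\sqrt j)$ |
| $2n-1$ | $1/\sin\frac{\pi}{4n-2}$ |

So each additional neuron at first buys one unit of squared radius. Close to width $2n$ the radius climbs from order $\sqrt n$ to order $n$. This second regime is available only to weight matrices of large spectral norm.

Section 2 fixes the notation, and Section 3 states the main theorem and its consequences. Section 4 presents the geometric results behind it. Section 5 treats stability and clipping. All proofs are in the appendix.

## 2. Mathematical Context

### 2.1 Frames and ReLU-layers

Let $n\ge2$. We write $\mathbb B_r$ for the closed ball of radius $r$ in $\mathbb R^n$ and $\mathbb S$ for the unit sphere. A collection $X=(x_i)_{i\in I}\subseteq\mathbb S$ with $|I|=m$ is a *frame* if it spans $\mathbb R^n$. It has *full spark* if any $n$ of its elements do. Its frame operator is $S=\sum_i x_ix_i^\top$, and any $B\ge\|S\|$ is an *upper frame bound*. The frame is *tight* if $S=\frac mn\mathrm{Id}$. Unit-norm tight frames exist for all $m\ge n$ (Casazza and Kutyniok, 2012).

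Following Haider et al. (2023), we denote the layer and its active indices by
$$C_\alpha x=\big(\max(0,\langle x,x_i\rangle-\alpha_i)\big)_{i\in I},\qquad I_x^\alpha=\{i:\langle x,x_i\rangle\ge\alpha_i\}.$$
If $a+b\ge0$, then $|\max(0,a)-\max(0,b)|\ge|a-b|/2$. Hence, with $z=(x+y)/2$,
$$\|C_\alpha x-C_\alpha y\|^2\ge\frac14\sum_{i\in I_z^\alpha}\langle x-y,x_i\rangle^2,\tag{1}$$
compare Freeman and Haider (2025). In particular, $C_\alpha$ is injective on $\mathbb B_r$ if the active vectors span $\mathbb R^n$ at every point of $\mathbb B_r$. This is the $\alpha$-rectifying criterion of Haider et al.

### 2.2 The radius of injectivity

Dividing $x_i$ and $\alpha_i$ by $\|x_i\|$ does not affect injectivity, so unit norms are no restriction. Then $|\alpha_i|$ is the distance from the origin to the hyperplane where neuron $i$ switches. Scaling $\alpha$ and $r$ by the same factor does not affect injectivity either. We therefore write $C_{-1}$ for the layer with $\alpha\equiv-1$ and define
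$$R(X)=\sup\{r\ge0: C_{-1}\text{ is injective on }\mathbb B_r\},\qquad R(n,m)=\sup_{X\subseteq\mathbb S,\ |I|=m}R(X).$$
Equivalently, $-r/R(n,m)$ is the supremum of the constant biases that allow injectivity on $\mathbb B_r$ at width $m$.

Throughout, we put
$$k=m-n,\qquad j=2n-m=n-k.$$
Except in Theorem 5.2, we assume $0\le k<n$. The numbers $c_1,c_2,\dots$ are positive absolute constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide only such constants.

### 2.3 Two plank inequalities

We use two published results. Both hold for arbitrary unit vectors $x_1,\dots,x_m$.

**Zone theorem** (Jiang and Polyanskii, 2017). There is a unit vector $u$ with $|\langle u,x_i\rangle|\ge\sin\frac\pi{2m}$ for all $i$.

**Strong polarization inequality** (Martínez and Ortega-Moreno, 2026; with weights, Galicer et al., 2026). If $p_i>0$ and $\sum_ip_i=1$, there is a unit vector $u$ with
$$\sum_i\frac{p_i^2}{\langle u,x_i\rangle^2}\le1.\tag{2}$$

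## 3. The Largest Ball of Injectivity

A layer loses information once $k+1$ neurons are switched off together. We measure the cost of switching off $L$ neurons by
$$\rho_L(X)=\inf\big\{\|x\|^2:\ \langle x,x_i\rangle\ge1\text{ for at least }L\text{ indices }i\big\}.$$
This number depends only on the Gram matrix of $X$, and deleting vectors cannot decrease it. It is small exactly when some small spherical cap contains $L$ of the vectors. Alharbi et al. (2024) made the corresponding link between clipping and multiple packings.

**Lemma 3.1.**

1. If some $x$ with $\|x\|<r$ satisfies $\langle x,x_i\rangle<\alpha_i$ for $k+1$ indices, then $C_\alpha$ is not injective on $\mathbb B_r$.
2. If $\|x\|^2\le\rho_L(X)$, then fewer than $L$ indices satisfy $\langle x,x_i\rangle<-1$.
3. We have $R(X)^2\le\rho_{k+1}(X)$, with equality if $X$ has full spark. Moreover, $R(n,m)^2=\sup_Y\rho_{k+1}(Y)$, where $Y$ ranges over all collections of $m$ unit vectors in $\mathbb R^n$, spanning or not.

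By (1) and (3) of the lemma, $R(n,m)$ also bounds the radius of every layer whose biases are all at least $-1$.

**Theorem 3.2 (Optimal radius).** For all $n\ge2$ and $0\le k<n$,
$$k+1+c_1\frac{k^2}{n-k}\ \le\ R(n,n+k)^2\ \le\ k+1+c_2\frac{k^2}{n-k}.\tag{3}$$
Moreover,
$$R(n,n+1)=\sqrt{\frac{2n}{n-1}},\qquad R(n,2n-1)=\frac1{\sin\frac{\pi}{4n-2}}.$$

In particular, $R(n,m)^2\asymp n(k+1)/j$. The exact values show that the Mercedes-Benz and Tetrahedron frames, with the biases $-1/2$ and $-1/\sqrt3$ found by Haider et al. (2023), are optimal among all frames of their size.

**Minimal width.** Let $m(n,r)$ be the least $m$ for which some $X\subseteq\mathbb S$ makes $C_{-1}$ injective on $\mathbb B_r$.

**Corollary 3.3.** For $1\le r\le\sqrt n$,
$$n-1+r^2-c_3\frac{r^4}n\le m(n,r)\le n-1+\lceil r^2\rceil.$$
For $\sqrt n\le r<n$ we have $2n-m(n,r)\asymp n^2/r^2$. For $r>1/\sin\frac\pi{4n-2}$ we have $m(n,r)=2n$.

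Thus the minimal width is exactly $n+r^2-1$ whenever $r^2$ is an integer with $c_3r^4<n$.

**General bias vectors.** One might hope to do better by giving a few neurons very negative biases. On average this saves at most a constant factor. Write $\alpha_i^-=\max(0,-\alpha_i)$.

**Theorem 3.4 (Optimal bias).** Let $X\subseteq\mathbb S$ and $\alpha\in\mathbb R^m$. If $C_\alpha$ is injective on $\mathbb B_r$, then
$$\sum_i\alpha_i^-\ge r\sqrt{2n-m}\qquad\text{and}\qquad\frac1m\sum_i\alpha_i^-\gtrsim\frac r{R(n,m)}.$$

## 4. Spherical Caps and Polytope Constructions

### 4.1 Upper bounds

When $k$ is comparable to $n$, the upper bound in (3) follows from (2). For smaller $k$ we need to show that no configuration is much better than an orthonormal system, for which $\rho_L=L$.

**Theorem 4.1.** Let $X$ consist of $m\ge c_4L$ unit vectors in any dimension. Then $\rho_L(X)\le L+c_5L^2/m$.

The study of multiple packings of caps goes back to Blachman and Few (1963). The closest result we know is due to Alon, Bukh and Polyanskiy (2019). For fixed $L$ it gives $\rho_L\le L+O_L\big(m^{-2L/(L^2-L+2)}\big)$. In our application $L=k+1$ grows with $m$, so the constants must not depend on $L$.

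We choose the $L$ vectors by volume sampling (Deshpande et al., 2006), with weights. Let $e_L$ be the elementary symmetric polynomial of degree $L$, and let $\lambda_{-a}$ be the list $\lambda$ without its $a$-th entry.

**Lemma 4.2.** Suppose $X$ spans a space of dimension at least $L$. Let $w_i>0$ and $\omega=(\sqrt{w_i})_i$. Let the matrix $K=(\sqrt{w_iw_l}\,\langle x_i,x_l\rangle)_{i,l}$ have eigenvalues $\lambda_a$ and orthonormal eigenvectors $v_a$. Then
$$\rho_L(X)\le\frac1{e_L(\lambda)}\sum_a\langle\omega,v_a\rangle^2\,e_{L-1}(\lambda_{-a}).$$

For tight frames, equal weights already give (3) from above, with explicit constants.

**Corollary 4.3.** Every unit-norm tight frame of full spark satisfies
$$(k+1)\frac n{n+k}\le R(X)^2\le(k+1)\frac n{n-k}.$$

So all such frames are asymptotically optimal when $k=o(n)$.

For general $X$, large eigenvalues of $S$ spoil the bound with equal weights. We instead put heavy weights on the vectors that correlate with a random Gaussian direction. The same eigenvalues then produce a gain that exceeds the loss. This works once $X$ has no large low-dimensional part, which the next lemma provides.

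**Lemma 4.4.** For each $\kappa\in(0,1)$ there is $D\ge1$, depending only on $\kappa$, with the following property. If $\rho_L(X)>L$, $0\preceq Q\preceq\mathrm{Id}$ and $\operatorname{tr}Q\le L$, then fewer than $DL$ indices satisfy $\langle Qx_i,x_i\rangle\ge\kappa$.

### 4.2 Lower bounds

Our configurations are *orthogonal sums*, that is, unions of blocks lying in mutually orthogonal subspaces. The natural candidate is a sum of $k$ regular simplices of nearly equal dimension. For $k\le n/2$ it only gives $k+1+O(k/n)$. To reach $k^2/n$ we add a second kind of block, the Naimark complement of repeated diagonals of the cube.

**Lemma 4.5.** For $1\le k<n$ there are $n+k$ unit vectors $Y$ in $\mathbb R^n$ with
$$\rho_{k+1}(Y)\ge k+1+\frac{jk^2}{28n^2}.$$

Close to width $2n$ it is better to use very few dimensions.

**Lemma 4.6.** Let $Y$ be an orthogonal sum of $d$ regular polygons inscribed in unit circles. Suppose each has at least $p\ge30$ vertices and there are $M$ vertices in total. If $L\ge M/2-2d$, then $\rho_L(Y)\ge dp^2/100$.

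**Example.** The regular $(2n-1)$-gon spans only a plane. Yet small generic perturbations of it in $\mathbb R^n$ approach the optimal radius $R(n,2n-1)\sim4n/\pi$. For $n=2$ it is the Mercedes-Benz frame.

### 4.3 Remarks on the constants

The constants in (3) are far apart. The proof gives $c_1=1/(28\cdot220^2)$, while $c_2$ passes through Ramsey's theorem and is very large. We do not determine $R(n,n+k)$ exactly for $2\le k\le n-2$.

## 5. Stability and Saturation

### 5.1 Stable layers

Lemma 3.1 uses arbitrarily small perturbations, which say nothing about the stability of the inverse. Polygons with many vertices also have a large upper frame bound. The next theorem shows that the first defect can be repaired, while the second is unavoidable.

**Theorem 5.1.** Let $B\ge3$ and put $r_B^2=n\min\{B,(k+1)/(n-k)\}$.

1. Every $X\subseteq\mathbb S$ with upper frame bound $B$ has $R(X)\lesssim r_B$.
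2. There are $X\subseteq\mathbb S$ with upper frame bound $B$ and a radius $r\gtrsim r_B$ such that
$$\|C_{-1}x-C_{-1}y\|\ge n^{-c_6}\|x-y\|\qquad\text{for all }x,y\in\mathbb B_r.$$
3. For each $\varepsilon\in(0,1)$ there is $X\subseteq\mathbb S$ with upper frame bound $3$ for which the same inequality holds with $n^{-c_6/\varepsilon}$ and $r^2=(1-\varepsilon)(k+1)$.

In particular, weights of bounded spectral norm cannot get beyond radius $O(\sqrt n)$ with fewer than $2n$ neurons.

### 5.2 Clipped measurements

Alharbi et al. (2024, Problem 3.2) ask for the least level $\lambda$ such that, for some frame of $m$ unit vectors, every $x\in\mathbb B_1$ is determined by its coefficients clipped to $[-\lambda,\lambda]$. Call the infimum $\lambda(n,m)$. They find it for $m\le n+1$. Stable recovery from random frames is treated by Abdalla et al. (2025).

**Theorem 5.2.** For all $m\ge n\ge2$,
$$\lambda(n,m)\asymp\sqrt{\frac n{m(m-n+1)}}.$$
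If $m-n=o(n)$, then $\lambda(n,m)=(1+o(1))/\sqrt{m-n+1}$.

## 6. Conclusion

Up to absolute constants, a layer of width $n\le m<2n$ can be injective on $\mathbb B_r$ exactly when the average size of its negative biases is allowed to reach
$$r\sqrt{\frac{2n-m}{n(m-n+1)}}.$$
For small redundancy the leading constant for equal biases is one, and tight frames of full spark attain it. Near redundancy two, optimal weights must have large spectral norm, although their inverse can be kept polynomially stable. These bounds give a benchmark for any bias estimation method. The best constants in (3) remain open.

## A. Proofs

### A.1 Lemma 3.1

(1) The other $n-1$ vectors are orthogonal to some $v\neq0$. For small $t$, the point $x+tv$ lies in $\mathbb B_r$ and has the same output as $x$.

(2) Otherwise $-(1-t)x$, for small $t>0$, is admissible in the definition of $\rho_L(X)$ and has squared norm below $\rho_L(X)$.

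(3) If $r^2>\rho_{k+1}(X)$, take an admissible $x$ with $\|x\|<r$ and apply part (1) to $-(1+t)x$ with small $t>0$. This gives $R(X)^2\le\rho_{k+1}(X)$. If $r^2\le\rho_{k+1}(X)$, part (2) leaves at least $n$ active vectors at each point of $\mathbb B_r$. For full spark they span, and the midpoint inequality of Section 2.1 gives injectivity.

Finally, $\rho_L$ is lower semicontinuous. Indeed, if $X^{(\nu)}\to Y$ and $\rho_L(X^{(\nu)})\le t$, then a subsequence of the minimizers converges and uses a fixed index set, so $\rho_L(Y)\le t$. Since full spark frames are dense in $\mathbb S^m$, the formula for $R(n,m)$ follows. ∎

### A.2 Lemma 4.2 and Corollary 4.3

Let $G$ be the Gram matrix and let $|J|=L$. If the principal submatrix $K_J$ is invertible, the shortest solution of $\langle x,x_i\rangle=1$, $i\in J$, has squared norm $\mathbf 1^\top G_J^{-1}\mathbf 1=\omega_J^\top K_J^{-1}\omega_J$. At least one such $J$ exists, so $\rho_L(X)<\infty$ and $e_L(\lambda)>0$. We obtain
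$$\rho_L(X)\det K_J\le\omega_J^\top\operatorname{adj}(K_J)\,\omega_J.$$
This also holds for singular $K_J$, because the adjugate is positive semidefinite.

Sum over $J$. The left side becomes $\rho_L(X)e_L(\lambda)$. The right side becomes the derivative at $t=0$ of the sum of the principal $L\times L$ minors of $K+t\omega\omega^\top$. This sum is invariant under orthogonal conjugation. In the basis $(v_a)$ its derivative is $\sum_a\langle\omega,v_a\rangle^2e_{L-1}(\lambda_{-a})$. This proves the lemma.

For a tight frame take $w\equiv1$ and $L=k+1$. There are $n$ nonzero eigenvalues, all equal to $m/n$, so
$$\rho_L(X)\le m\,\frac{e_{L-1}(\lambda)}{e_L(\lambda)}=\frac{Ln}{n-L+1}.$$
Conversely, every admissible $x$ has $L\le\sum_i\langle x,x_i\rangle^2=\frac mn\|x\|^2$. Now apply Lemma 3.1. ∎

### A.3 Lemma 4.4

Suppose that a set $J$ of at least $DL$ indices satisfies $\langle Qx_i,x_i\rangle\ge\kappa$. We show that $\rho_L(X)\le L$ if $D$ is large. Let $2p$ be the probability that a standard normal variable exceeds $2/\sqrt\kappa$.

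*Case $L\ge1/p$.* Let $h$ be a centered Gaussian vector with covariance $Q$. Then $\|h\|^2$ has mean at most $L$ and variance at most $2L$. By Chebyshev's inequality, $\mathbb P(\|h\|^2>4L)\le2/(9L)\le p$. For each $i\in J$, the event that $\langle h,x_i\rangle\ge2$ and $\|h\|^2\le4L$ therefore has probability at least $p$. If $D\ge1/p$, some $h$ lies in $L$ of these events. The vector $h/2$ shows that $\rho_L(X)\le L$.

*Case $L<1/p$.* We use a Ramsey argument, as is customary for zero-rate codes (see Alon et al., 2019). Put $\beta=\kappa p/2$, and let $S_J$ be the frame operator of $(x_i)_{i\in J}$. Since $\kappa|J|\le\operatorname{tr}(QS_J)\le L\|S_J\|$, some unit vector $z$ has $\sum_{i\in J}\langle z,x_i\rangle^2\ge2\beta|J|$. At least $\beta|J|$ of these terms are at least $\beta$. After possibly replacing $z$ by $-z$, at least $\beta D/2$ vectors satisfy $\langle z,x_i\rangle\ge\sqrt\beta$.

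Cut $[-1,1]$ into finitely many intervals of length at most $\beta/4$, and color each pair of these vectors by the interval containing its inner product. If $D$ is large in terms of $\beta$, there is a monochromatic set of size $\ell\ge2/\beta>L$. Its sum has squared norm at least $\ell^2\beta$, so one of its pairs has inner product at least $\beta/2$. Hence all its inner products lie in $[t,2t]$ for some $t\ge\beta/4$.

Let $x$ be the sum of $L$ of its members, divided by $1+(L-1)t$. Then $\langle x,x_i\rangle\ge1$ for these members, and
$$\|x\|^2\le L\,\frac{1+2(L-1)t}{(1+(L-1)t)^2}\le L.\qquad∎$$

### A.4 Theorem 4.1

Since $\rho_1=1$, we may assume $q:=L-1\ge1$. We may also assume $\rho_L(X)>L$.

**Constants.** Let $\xi$ be standard normal and set
$$f(t)=1+\frac{\mathbf 1_{\{t\ge23\}}}{\mathbb P(\xi\ge23)},\qquad F=\max f,\qquad\mu=\mathbb E\,\xi f(\xi),\qquad\nu=\mathbb E\,\xi^2f(\xi).$$
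Then $\mathbb Ef(\xi)=2$ and $\mu\ge23$. Fix $\kappa\in(0,1)$ such that $3\nu\kappa\le1$, $4F\kappa\le1$, and
$$\mathbb Ef(\xi)f(\xi')\le5\tag{4}$$
for all jointly normal standard variables $\xi,\xi'$ with squared correlation at most $\kappa$. This is possible because the left side of (4) tends to $4$ as the correlation tends to $0$. Take $D$ from Lemma 4.4 and put $c_4=D^2/\kappa$.

**Step 1: A nearly orthogonal sub-collection.** Join $i\ne l$ by an edge if $\langle x_i,x_l\rangle^2\ge\kappa$. Repeatedly pick a vertex of maximal degree in the remaining graph, and remove it together with its neighbors. The removed groups have non-increasing sizes.

Apply Lemma 4.4 to the projection onto the span of the first $L$ picked vectors, or of all of them if there are fewer. Their groups contain fewer than $DL\le m$ vertices in total. So there are more than $L$ groups, and the average size of all groups is less than $D$. The number $N$ of picked vectors thus satisfies
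$$N\ge m/D\ge DL/\kappa.$$
These vectors are pairwise non-adjacent. We keep only them, and let $S$ and $G$ be their frame operator and Gram matrix.

By Lemma 4.4, every projection $P$ of rank at most $L$ has $\operatorname{tr}(PS)\le\kappa N+DL\le2\kappa N$. Hence
$$\text{any }L\text{ or fewer eigenvalues of }S\text{ sum to at most }2\kappa N.\tag{5}$$

**Step 2: Random weights.** Let $g$ be a standard Gaussian vector and put
$$w_i=f(\langle g,x_i\rangle),\qquad W=\sum_iw_i\ge N,\qquad A=\sum_iw_ix_ix_i^\top,\qquad b=\sum_iw_ix_i.$$
Use the notation of Lemma 4.2, so that $\sum_a\lambda_a=\|\omega\|^2=W$. The nonzero $\lambda_a$ are the nonzero eigenvalues of $A\preceq FS$. By (5), any $q$ of the $\lambda_a$ sum to at most $W/2$. In particular, the rank is at least $L$.

Define
$$\pi_a=\frac{\lambda_ae_{q-1}(\lambda_{-a})}{e_q(\lambda)},\qquad\Gamma=\sum_a\pi_a\langle\omega,v_a\rangle^2,\qquad\Delta=\sum_a\pi_a\lambda_a.$$
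We have $0\le\pi_a\le1$ and $\sum_a\pi_a=q$, so $\Delta\le W/2$. Also $e_q(\lambda_{-a})=(1-\pi_a)e_q(\lambda)$ and $Le_L(\lambda)=\sum_a\lambda_ae_q(\lambda_{-a})$. Lemma 4.2 therefore reads
$$\rho_L(X)\le L\,\frac{W-\Gamma}{W-\Delta}=L+L\,\frac{\Delta-\Gamma}{W-\Delta}.\tag{6}$$

Next, $\pi_a=\lambda_a/(\lambda_a+\tau_a)$ with $\tau_a=e_q(\lambda_{-a})/e_{q-1}(\lambda_{-a})$. The identity
$$q\,e_q(\lambda_{-a})=\sum_{|T|=q-1,\ a\notin T}\Big(\prod_{t\in T}\lambda_t\Big)\Big(W-\lambda_a-\sum_{t\in T}\lambda_t\Big)$$
shows that $W/2\le q\tau_a\le W$. With $\theta=N/q$ we get
$$\frac{\lambda_a}{\lambda_a+W/q}\le\pi_a\le2\min\Big(1,\frac{\lambda_a}\theta\Big).\tag{7}$$

We compare both $\Delta$ and $\Gamma$ with one deterministic quantity. Let $Q=\min(1,S/\theta)$, defined by functional calculus, and put
$$\Lambda=\operatorname{tr}(QS)=\sum_i\langle Qx_i,x_i\rangle.$$
Then $0\preceq Q\preceq\mathrm{Id}$, $\theta Q\preceq S$ and $\operatorname{tr}Q\le q$.

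**Step 3: The loss $\Delta$.** Split $G=G'+G''$ into its spectral parts with eigenvalues above $\theta$ and at most $\theta$. Then
$$\Lambda=\operatorname{tr}G'+\|G''\|_{HS}^2/\theta.$$
Multiplying entries by $\sqrt{w_iw_l}$ gives a splitting $K=K'+K''$ into positive semidefinite matrices. Write $\lambda_a=s_a+t_a$ with $s_a=\langle K'v_a,v_a\rangle$ and $t_a=\langle K''v_a,v_a\rangle$. Since $\lambda_a\le2\max(s_a,t_a)$,
$$\min(\lambda_a,\lambda_a^2/\theta)\le2s_a+4t_a^2/\theta.$$
So (7) gives $\Delta\le4\operatorname{tr}K'+8\|K''\|_{HS}^2/\theta$.

We have $\mathbb E\operatorname{tr}K'=2\operatorname{tr}G'$. Using (4) off the diagonal and $0\le G''_{ii}\le1$ on it, we also have $\mathbb E\|K''\|_{HS}^2\le5\|G''\|_{HS}^2+F^2N$. Therefore
$$\mathbb E\Delta\le40\Lambda+8F^2L.\tag{8}$$

**Step 4: The gain $\Gamma$.** By (7), for every vector $z$,
$$\Gamma\ge\omega^\top K\Big(K+\frac Wq\Big)^{-1}\omega=b^\top\Big(A+\frac Wq\Big)^{-1}b\ge2\langle b,z\rangle-\langle Az,z\rangle-\frac Wq\|z\|^2.$$
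Take $z=Qg$. Splitting $g$ along $x_i$ and its orthogonal complement gives
$$\mathbb E[w_ig]=\mu x_i,\qquad\mathbb E[w_igg^\top]\preceq2\,\mathrm{Id}+\nu x_ix_i^\top.$$
Hence $\mathbb E\langle b,z\rangle=\mu\Lambda$. By Lemma 4.4,
$$\mathbb E\langle Az,z\rangle\le\sum_i\big(2\|Qx_i\|^2+\nu\langle Qx_i,x_i\rangle^2\big)\le2\Lambda+\nu(\kappa\Lambda+DL).$$
By (5) we have $\|Q\|/q\le\|S\|/N\le2\kappa$, and so
$$\mathbb E\Big[\frac Wq\|z\|^2\Big]\le2\theta\operatorname{tr}Q^2+\frac\nu q\operatorname{tr}(Q^2S)\le2\Lambda+2\nu\kappa\Lambda.$$
Together,
$$\mathbb E\Gamma\ge(2\mu-4-3\nu\kappa)\Lambda-\nu DL\ge41\Lambda-\nu DL.\tag{9}$$

By (8) and (9), some $g$ has $\Delta-\Gamma\le(8F^2+\nu D)L$. Since $W-\Delta\ge N/2\ge m/(2D)$, inequality (6) proves the theorem with $c_5=2D(8F^2+\nu D)$. ∎

### A.5 Lemma 4.5

If $\langle x,y_i\rangle\ge1$ for $a$ vectors with sum $s$, then $\|x-s\|^2\ge0$ gives
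$$\|x\|^2\ge2a-\|s\|^2.\tag{10}$$
Let $N$ be the least integer with $N\equiv1\pmod4$ and $N\ge3n/k$. Then $5\le N<3n/k+4$.

**Simplex blocks.** A regular simplex of dimension $e$ has $e+1$ vertices with inner products $-1/e$. Suppose $1\le e\le2N/3$. If $x$ has inner product at least $1$ with $a\ge0$ of the vertices, then (10) gives
$$\|x\|^2\ge a+\frac{a(a-1)}e\ge a+\frac3N(a-1).\tag{11}$$

**Cube blocks.** Let $u_1,\dots,u_{N+3}$ list the four vectors $(1,\pm1,\pm1)/\sqrt3$, each equally often. They form a tight frame of $\mathbb R^3$, so $P=\frac3{N+3}(\langle u_i,u_l\rangle)_{i,l}$ is an orthogonal projection of rank $3$. Thus $\frac{N+3}N(\mathrm{Id}-P)$ is the Gram matrix of $N+3$ unit vectors $y_i\in\mathbb R^N$, with
$$\langle y_i,y_l\rangle=-\tfrac3N\langle u_i,u_l\rangle\qquad(i\neq l).$$
Take $a$ indices, and let $s$ and $\sigma$ be the corresponding sums of the $y_i$ and the $u_i$. Then $\|s\|^2=a-\frac3N(\|\sigma\|^2-a)$.

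Write $\sigma=(a,a',a'')/\sqrt3$. The integers $a',a''$ have the parity of $a$, so they are nonzero if $a=3$. Therefore
$$\|\sigma\|^2-a=(a-3)+\frac{(a-3)^2+a'^2+a''^2}3\ge(a-3)+\frac13.$$
If $\langle x,y_i\rangle\ge1$ for these $a$ indices, then (10) gives
$$\|x\|^2\ge a+\frac3N(a-3)+\frac1N.\tag{12}$$

**Assembly.** Put $b=\lfloor j/(N-3)\rfloor$. Since $N-3\ge3j/k$, we have $3b\le k$. From $b(N-3)\le j$ and $n\le kN/3$ we get
$$k-3b\le n-bN\le(k-3b)\frac N3\le(k-3b)\Big\lfloor\frac{2N}3\Big\rfloor.$$
So there are $k-3b$ simplex blocks whose dimensions lie in $[1,2N/3]$ and add up to $n-bN$. Let $Y$ be their orthogonal sum with $b$ cube blocks. It consists of $n+k$ vectors in $\mathbb R^n$.

Suppose $\langle x,y_i\rangle\ge1$ on a set of $k+1$ indices. Adding (11) and (12) over the components of $x$ in the blocks gives
$$\|x\|^2\ge(k+1)+\frac3N\big((k+1)-k\big)+\frac bN=k+1+\frac{b+3}N.$$
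Finally, $b+3\ge j/(N-3)\ge jk/(4n)$ and $N\le7n/k$. ∎

### A.6 Lemma 4.6

Consider a regular polygon with $M'\ge3$ vertices, and let $x'$ be the component of $x$ in its plane. Suppose exactly $a$ vertices have inner product at least $1$ with $x$, and put $\delta=M'-2a+2$.

If $a\ge1$, these vertices lie in an arc of half-angle $\arccos(1/\|x'\|)<\pi/2$. Hence $\delta>0$ and
$$\frac1{\|x'\|}\le\cos\frac{\pi(a-1)}{M'}=\sin\frac{\pi\delta}{2M'}.\tag{13}$$
For $M'\ge p$ this gives $\|x'\|^2\ge(2p/(\pi\delta))^2-1$. The last inequality also holds for $a=0$, where its right side is negative.

If $x$ is admissible for $\rho_L(Y)$, the values $\delta$ of the $d$ polygons add up to at most $M-2L+2d\le6d$. By convexity of $\delta^{-2}$, and since $p\ge30$,
$$\|x\|^2\ge d\Big(\frac{p^2}{9\pi^2}-1\Big)\ge\frac{dp^2}{100}.\qquad∎$$

We record one consequence. Let $j\le d\le m/30$, and let $Y_d$ be the orthogonal sum of $d$ regular polygons with $\lfloor m/d\rfloor$ or $\lceil m/d\rceil$ vertices, $m$ in total. It fits into $\mathbb R^n$ because $2d\le n$. Since $k=(m-j)/2$ and $\lfloor m/d\rfloor\ge\frac{30}{31}\cdot\frac md$,
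$$\rho_{k+1}(Y_d)\ge\rho_{k+1-d}(Y_d)\ge\frac{m^2}{110\,d}.\tag{14}$$

### A.7 Theorems 3.2 and 3.4

**First inequality of Theorem 3.4.** Suppose it fails. Choose $t_i>\alpha_i^-$ with $T=\sum_it_i<r\sqrt j$. Take $u$ from (2) with $p_i=t_i/T$, and put $x=Tu/\sqrt j$. Then $\|x\|<r$ and
$$\sum_i\frac{t_i^2}{\langle x,x_i\rangle^2}\le j.$$
So fewer than $j$ indices have $|\langle x,x_i\rangle|<t_i$, and at least $m-j+1=2k+1$ have $|\langle x,x_i\rangle|\ge t_i$. After possibly replacing $x$ by $-x$, we get $\langle x,x_i\rangle\le-t_i<\alpha_i$ for $k+1$ indices. This contradicts Lemma 3.1(1).

For $\alpha\equiv-1$ we obtain
$$R(n,m)^2\le m^2/j.\tag{15}$$

**Upper bound in (3).** For $k=0$, both bounds follow from $\rho_1=1$. Let $k\ge1$. If $m\ge c_4(k+1)$, Theorem 4.1 and Lemma 3.1 give $R(n,m)^2\le k+1+4c_5k^2/j$. Otherwise (15) gives $R(n,m)^2\le4c_4^2k^2/j$.

**Lower bound in (3).** If $j>n/220$, Lemmas 3.1 and 4.5 give the claim with $c_1=1/(28\cdot220^2)$. If $j\le n/220$, then (14) with $d=j$ gives
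$$R(n,m)^2\ge\frac{m^2}{110j}\ge m+\frac{m^2}{220j}\ge k+1+\frac{k^2}{220j}.$$

**Exact values.** We have $\rho_2(Y)=2/(1+\max_{i\ne l}\langle y_i,y_l\rangle)$. For $n+1$ unit vectors, $\|\sum_iy_i\|^2\ge0$ shows that the maximum is at least $-1/n$. The regular simplex attains this value, which gives $R(n,n+1)$.

Let $m=2n-1$, so that $k+1=n$. For the vector $u$ of the zone theorem, $n$ of the inner products have the same sign. Hence $\rho_n(Y)\le\sin^{-2}\frac\pi{2m}$ for every $Y$. The regular $m$-gon attains this bound, by (13) with $\delta=1$.

**Second inequality of Theorem 3.4.** If $m<2c_4(k+1)$, then $R(n,m)^2\gtrsim n(k+1)/j\gtrsim m^2/j$, and the first inequality suffices.

Otherwise take any $t>\frac2m\sum_i\alpha_i^-$. At least $m/2$ indices have $\alpha_i>-t$. By Theorem 4.1 there is $x$ with $\|x\|^2\le(1+c_5/c_4)(k+1)$ and $\langle x,x_i\rangle\ge1$ for $k+1$ of them. Lemma 3.1(1), applied to $-tx$, forces $t\|x\|\ge r$. Since $R(n,m)^2\ge k+1$, the claim follows. ∎

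### A.8 Corollary 3.3

Fewer than $n$ neurons never suffice. A basis together with its negatives suffices for every $r$.

Let $1\le r\le\sqrt n$. For $r=1$ a basis suffices. For $r>1$, the choice $k=\lceil r^2\rceil-1$ gives $R(n,n+k)>r$ by (3). So the optimal $k$ is less than $r^2$. If $r^2\le n/2$, then (3) gives $r^2\le k+1+2c_2r^4/n$ for this $k$. If $r^2>n/2$, the claimed lower bound is trivial once $c_3\ge2$.

Let $\sqrt n\le r<n$. By (15), every feasible $j$ satisfies $j\le4n^2/r^2$. The value $j=1$ is feasible because $R(n,2n-1)\ge n$. Every positive $j<c_1n^2/(4r^2)$ is also feasible, since then $k\ge n/2$ and (3) gives $R(n,m)>r$. This proves the second claim.

Adding neurons preserves injectivity, so the last claim follows from the value of $R(n,2n-1)$. ∎

### A.9 Theorem 5.1

**Part 1.** We use the argument of Bang (1951). Choose signs $\epsilon_i$ that maximize the norm of $x=\sum_i\epsilon_ix_i$. Flipping a single sign shows that $\epsilon_i\langle x,x_i\rangle\ge1$ for every $i$. Also $\|x\|^2\le Bm$. Since $m\ge2k+1$, some $k+1$ signs agree. Hence $R(X)^2\le Bm\le2nB$. Combine this with Theorem 3.2.

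**A quantitative perturbation.** Let $Y$ consist of $m$ unit vectors in $\mathbb R^n$, with upper frame bound $B_Y$. Let $0\le s\le k$, $0<r_0\le m$ and $0<\eta\le1/4$. Let $\mathcal A$ be a family of at most $m^{\gamma(s+1)}$ index sets, each of size $n+s$. Assume that for every $x\in\mathbb B_{r_0}$ the set $\{i:\langle x,y_i\rangle\ge-1\}$ contains a member of $\mathcal A$.

We claim that some $X\subseteq\mathbb S$ with upper frame bound $(\sqrt{B_Y}+1/4)^2$ satisfies
$$\|C_{-1}x-C_{-1}y\|\ge\frac{\eta}{64}\,m^{-\gamma-4}\|x-y\|\qquad\text{on }\mathbb B_{r_0/(1+\eta)}.\tag{16}$$

The proof is a smoothed analysis in the spirit of Sankar et al. (2006). Put $z_i=y_i+\sigma g_i$ with independent standard Gaussian vectors $g_i$, and set
$$\sigma=\frac\eta{4m^2},\qquad\tau=\frac{\sigma m^{-\gamma}}{4n}.$$
For $J\in\mathcal A$, consider the $(n+s)\times n$ matrix with rows $z_i$, $i\in J$. Condition on all columns but one. The orthogonal complement of their span has dimension at least $s+1$. So the remaining column lies within distance $\tau$ of that span with probability at most $(\tau/\sigma)^{s+1}$.

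By a union bound over columns and over $\mathcal A$, with probability at least $3/4$ all these distances exceed $\tau$. Then all the matrices have least singular value at least $\tau/\sqrt n$. By Markov's inequality, $\max_i\|g_i\|\le2m$ also holds with probability at least $3/4$. Fix an outcome in both events, and put $x_i=z_i/\|z_i\|$.

Then $\|x_i-y_i\|\le\eta/m$, which gives the stated upper frame bound. Since $\|z_i\|\le2$, the least singular values remain at least $\tau/(2\sqrt n)$. If $\|x\|\le r_0/(1+\eta)$, apply the assumption to $(1+\eta)x$. For all $i$ in some $J\in\mathcal A$,
$$\langle x,x_i\rangle\ge-\frac1{1+\eta}-\frac\eta m\|x\|\ge-1.$$
So $J$ is active at $x$, and inequality (1) proves (16).

**Part 3.** Let $Y$ consist of an orthonormal basis and the negatives of $k$ of its members. We may take $B_Y=2$, and $\rho_L(Y)=L$ for $L\le n$. Put $s=\lfloor\varepsilon(k+1)/2\rfloor$ and $r_0^2=k+1-s$.

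By Lemma 3.1(2), we may let $\mathcal A$ be the family of all sets of size $n+s$. It has at most $m^k$ members, so $\gamma=2/\varepsilon$ is allowed. With $\eta=\varepsilon/4$, the squared radius in (16) is at least $(1-\varepsilon)(k+1)$. The upper frame bound is less than $3$, and the constant in (16) is at least $n^{-c_6/\varepsilon}$ for a suitable $c_6$.

**Part 2.** Put $d=\max(j,\lceil m/B\rceil)$. Either $d=j$ or $d\le2m/B$, so $m^2/d\gtrsim r_B^2$.

Suppose $d\le m/30$. Take $Y=Y_d$, $s=d$, $r_0^2=m^2/(110d)$ and $\eta=1/4$. By (14) and Lemma 3.1(2), every active set of $Y$ on $\mathbb B_{r_0}$ has at least $n+d$ elements. Such a set meets each polygon in an arc, so there are at most $m^{2d}$ of them. Choose a subset of size $n+d$ from each to form $\mathcal A$. Then (16) applies with $\gamma=2$. Moreover $B\ge m/d\ge30$, and we may take $B_Y=\lceil m/d\rceil/2\le\frac{31}{60}B$. Hence $X$ has upper frame bound $B$.

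Suppose $d>m/30$. If $j\ge n/30$, then $r_B^2\le30(k+1)$. Otherwise $d>j$, so $B<60$ and $k>29n/30$, which gives $r_B^2\le63(k+1)$. In both cases Part 3 with $\varepsilon=1/2$ suffices, after enlarging $c_6$. ∎

### A.10 Theorem 5.2

Here $k=m-n\ge0$ is arbitrary. By Theorem 2.1 of Alharbi et al. (2024), recovery at level $\lambda$ is possible if and only if, for each $x\in\mathbb B_1$, the vectors with $|\langle x,x_i\rangle|\le\lambda$ span $\mathbb R^n$. Write $\pm X$ for $X$ together with its negatives. The argument of Lemma 3.1 then gives
$$\lambda(n,m)^{-2}=\sup_X\rho_{k+1}(\pm X),$$
where $X$ ranges over all collections of $m$ unit vectors in $\mathbb R^n$.

**Upper bound.** If $m\ge c_4(k+1)$, Theorem 4.1 gives
$$\rho_{k+1}(\pm X)\le(k+1)\Big(1+c_5\frac{k+1}m\Big).\tag{17}$$
Otherwise take $u$ from (2) with equal weights, and put $x=mu/\sqrt n$. Fewer than $n$ indices have $|\langle x,x_i\rangle|<1$. Hence $\rho_{k+1}(\pm X)\le m^2/n\le c_4(k+1)m/n$.

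**Lower bound.** A unit-norm tight frame has $\rho_{k+1}(\pm X)\ge(k+1)n/m$. This is of the required order when $m\le8n$. Together with (17), it also proves the asymptotic formula.

If $m>8n$, put $d=\lfloor n/2\rfloor$. Choose $X$ so that $\pm X$ is an orthogonal sum of $d$ regular polygons with $2\lfloor m/d\rfloor$ or $2\lceil m/d\rceil$ vertices. Since $k+1\ge m-2d$, Lemma 4.6 applies with $M=2m$ and gives
$$\rho_{k+1}(\pm X)\ge\frac{m^2}{100d}\ge\frac{(k+1)m}{50n}.\qquad∎$$
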